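# A short proof of the regret bound for Epsilon-FALCON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epsilon-FALCON, due to Krishnamurthy, Hadad and Athey, is a contextual bandit algorithm whose regret guarantee survives misspecification of the reward model. The original proof takes twelve lemmas, including a two-sided induction on the regret of every policy. We prove the same theorem, for the same algorithm and under the same assumption, from two short lemmas. The proof tracks one number per epoch: the prediction error in excess of the true action gaps. The algorithm's two phases each give a bound on this number, and the misspecification term in the theorem arises as a geometric mean of terms from the two bounds.

## 1 Introduction

Many contextual bandit algorithms fit a reward model by regression and choose actions from its predictions. Their guarantees usually require realizability, meaning that the model class contains the true mean reward. Krishnamurthy, Hadad and Athey (2021a), henceforth KHA, introduced Epsilon-FALCON and bounded its regret without this requirement. In this paper we give a short proof of their main result (their Theorem 2). The only outside result we use is the Azuma–Hoeffding inequality.

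The setting is as follows. There is a set $\mathcal A$ of $K$ actions, and the pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are independent and identically distributed. In round $t$ the learner sees $x_t$, picks $a_t$, and sees $r_t(a_t)$. A *model* is a real-valued function on $\mathcal X\times\mathcal A$. The true model is $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and $\pi^*(x)$ is an action maximizing $f^*(x,\cdot)$. The cumulative regret is

$$R_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).\tag{1}$$

### 1.1 The problem with tracking policies

KHA's proof builds on the analysis of FALCON (Simchi-Levi and Xu, 2022), which follows Agarwal et al. (2014). It represents the action probabilities as a measure on the space of all policies. It then shows by induction that the true and estimated regret of each policy bound one another.

Under misspecification, both inequalities acquire an error term that depends on the policy's expected inverse probability. To carry this term between epochs, KHA show that the estimates converge to the best model in the class, that this model's policy stays well covered, and that coverage is stable over time. The induction then has to combine all of these facts (their Lemmas 7–11).

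We work with prediction errors instead. An error on an action is harmless if it is a small fraction of that action's true gap, so we record only the largest excess over such a fraction. This one quantity controls both regret and exploration, and it obeys a linear recursion. The proof needs no measure on policies, comparator policy, stability lemma, or convergence of the estimates.

### 1.2 Related work on inverse gap weighting

Epsilon-FALCON selects actions by inverse gap weighting, which goes back to Abe and Long (1999). The two properties of this rule that we use, low estimated regret and a lower bound on each probability, are those used by Simchi-Levi and Xu (2022). The idea that accuracy in one epoch secures enough exploration for the next also comes from their analysis. Our use of the AM–GM inequality follows Foster and Rakhlin (2020), and our bound from uniform samples is the usual one for forced exploration (cf. Langford and Zhang, 2007).

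Arguing one context at a time is not new either. Xu and Zeevi (2020) do so for an optimistic algorithm, and Attias et al. (2026) for policy optimization. Closest to us, Qin and Zhang (2026) obtain per-context regret bounds for a generalization of FALCON, with extensions to misspecification. Their main theorem depends on the regression error under the sampling distribution. That information alone is not enough here, because Epsilon-FALCON keeps reducing its active exploration while this error need not vanish.

Krishnamurthy, Hadad and Athey (2021b) observed that the FALCON analysis remains valid as long as estimation error dominates misspecification. They used this to design a different algorithm, which falls back on a safe policy. Our two bounds reflect a similar division into early and late epochs.

Measuring error against a fraction of the gap appears as an assumption on the model class, called gap-adjusted misspecification, in Liu et al. (2025). We use the additive slack in such a condition as a potential function. Our contribution is the one-step contraction of this potential, together with the geometric-mean argument that turns it into KHA's theorem.

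## 2 Main results

A *kernel* $p$ assigns to each context $x$ a distribution $p(\cdot\mid x)$ on actions. We write $\mathrm{Unif}$ for the uniform kernel. For a model $f$, define its gaps and its mean squared error under $p$ by

$$\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a),\qquad 
\mathcal E_p(f)=\mathbb E_x\sum_a p(a\mid x)\big(f(x,a)-f^*(x,a)\big)^2,\tag{2}$$

and put $\Delta=\Delta_{f^*}$. Given a class $\mathcal F$, let $\hat f^*$ minimize $\mathcal E_{\mathrm{Unif}}$ over $\mathcal F$. The approximation error is $b=\mathcal E_{\mathrm{Unif}}(\hat f^*)$.

**Algorithm:** Epsilon-FALCON runs in epochs of doubling length. Epoch $m$ starts with a model $\hat f_m$ and a parameter $\gamma_m>0$. Let $\hat a$ be a maximizer of $\hat f_m(x,\cdot)$. In the *active* phase, actions are drawn from

$$p_m(a\mid x)=\frac1{K+\gamma_m\Delta_{\hat f_m}(x,a)}\quad(a\ne\hat a),\qquad 
p_m(\hat a\mid x)=1-\sum_{a\neq\hat a}p_m(a\mid x).\tag{3}$$

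The last $\epsilon$ fraction of the epoch is the *passive* phase, in which actions are uniform. The next model is the least squares fit to the active data among the models that fit the passive data nearly optimally. Appendix A.3 gives the exact parameters.

**Main assumption:** Assumption 1, stated in Appendix A.2, is KHA's. It says that on convex subsets of $\mathcal F$, with $n$ samples and failure probability $\zeta$, empirical and population excess risks are comparable down to the scale

$$\xi(n,\zeta)=\frac{\ln^{\rho'}(n)\,\ln(1/\zeta)\,\mathbf{comp}(\mathcal F)}{n^{\rho}}.$$

Here $\rho\in(0,1]$, $\rho'\ge0$, and $\mathbf{comp}(\mathcal F)$ measures the complexity of the class.

**Theorem 1** (KHA, Theorem 2). *Let $\mathcal F$ be convex and satisfy Assumption 1, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Epsilon-FALCON with parameter $\epsilon>0$ satisfies*

$$R_T\le\mathcal O\left(\sqrt{KT^{2-\rho}\Lambda}+KT\sqrt{\frac b{\sqrt{\epsilon^\rho}}}+\epsilon T\right),\qquad 
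\Lambda:=\ln^{\rho'}(T)\ln\Big(\frac{\ln T}\delta\Big)\mathbf{comp}(\mathcal F).\tag{4}$$

**Understanding the misspecification term:** The proof tracks the *excess error* of a model,

$$U(f)=\mathbb E_x\,u_f(x),\qquad u_f(x)=\max_a\Big\{2\,|f(x,a)-f^*(x,a)|-\Delta(x,a)\Big\}.\tag{5}$$

The active data bound $U(\hat f_{m+1})$ at a misspecification cost of $\gamma_mKb$, which is small in early epochs. The passive data bound it at a statistical cost of $K/(\gamma_m\epsilon^{\rho/2})$, which is small in late epochs. The product of these costs does not depend on $m$. The smaller one is therefore always at most $K\sqrt{b/\sqrt{\epsilon^\rho}}$, which gives the middle term of (4).

Using the passive bound alone gives a second guarantee.

**Corollary 1** (Long horizons). *On the same event as in Theorem 1,*

$$R_T\le\mathcal O\Big(\sqrt{KT^{2-\rho}\Lambda/\epsilon^{\rho}}+T\sqrt{Kb}+\epsilon T\Big).$$

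Thus, for fixed $\epsilon$, the factor $\epsilon^{-\rho/4}$ in (4) is transient. The regret per round at long horizons is $\mathcal O(\sqrt{Kb}+\epsilon)$.

## 3 Discussion

The proof has a deterministic part (Lemma 1) and a statistical part (Lemma 2). The first is new and replaces the policy-level analysis. The second consists of three direct applications of the assumption, and is a shortened form of KHA's Lemma 7.

**The realizable case.** When $b=0$, the active bound suffices. Parts (a) and (b) of Lemma 1 and the summation in Appendix B.4 then also give a short analysis of FALCON with doubling epochs and an offline regression oracle.

**The role of convexity.** KHA use convexity to show that $\hat f_m$ approaches $\hat f^*$. We never measure the distance between these two models, and convexity serves only to make Assumption 1 applicable. The theorem therefore holds for any class, convex or not, if the two implications in that assumption hold on the class and on its constraint sets. Verifying the assumption for particular classes is a separate matter, treated in KHA's Appendix C.

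## A Detailed setup

### A.1 Preliminaries

The expected regret of a kernel is $\mathrm{Reg}(p)=\mathbb E_x\sum_ap(a\mid x)\Delta(x,a)$. A *sample under $p$* is a collection $S$ of independent triples $(x,a,r(a))$, with $(x,r)$ drawn from the environment and $a\sim p(\cdot\mid x)$. The empirical loss on $S$ is

$$L_S(f)=\frac1{|S|}\sum_{(x,a,r(a))\in S}\big(f(x,a)-r(a)\big)^2.$$

Its expectation differs from $\mathcal E_p(f)$ by a constant independent of $f$, so population excess risks can be written in terms of $\mathcal E_p$. Since $p(a\mid x)\le1$, every kernel satisfies

$$\mathcal E_p(\hat f^*)\le K\,\mathcal E_{\mathrm{Unif}}(\hat f^*)=Kb.\tag{6}$$

We use the conventions implicit in KHA's bound: $T\ge3$, $\mathbf{comp}(\mathcal F)\ge1$, and the first epoch length $\tau_1$ is a constant. The symbols $\mathcal O$ and $\lesssim$ hide factors depending only on $\tau_1$, $\rho'$, and the constants $C$ and $C_3$ below.

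### A.2 Main assumption

**Assumption 1.** *There are constants $C>0$, $\rho\in(0,1]$ and $\rho'\ge0$ with the following property. Fix a kernel $p$, a convex set $\mathcal G\subseteq\mathcal F$, an integer $n\ge1$, $\zeta\in(0,1)$, and $\eta\ge C\xi(n,\zeta)$. With probability at least $1-\zeta$ over a sample $S$ of size $n$ under $p$, every $f\in\mathcal G$ satisfies*

$$\mathcal E_p(f)\le\inf_{\mathcal G}\mathcal E_p+\eta\ \Longrightarrow\ L_S(f)\le\inf_{\mathcal G}L_S+\tfrac32\eta,\tag{A1}$$

$$L_S(f)\le\inf_{\mathcal G}L_S+\eta\ \Longrightarrow\ \mathcal E_p(f)\le\inf_{\mathcal G}\mathcal E_p+2\eta.\tag{A2}$$

KHA write $\eta>C\xi(n,\zeta)$, which is equivalent. Under their version, with probability at least $1-\zeta$ the implications hold at $\eta+1/k$ for infinitely many $k$, and hence at $\eta$.

### A.3 Algorithm

Let $\tau_0=0$, $\tau_1\ge4$, and $\tau_{m+1}=2\tau_m$ for $m\ge1$. Epoch $m$ has length $n_m=\tau_m-\tau_{m-1}$, so $4\le n_m\le n_{m+1}\le2n_m$. Set $\hat f_1\equiv0$ and

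$$\gamma_m=\sqrt{\frac{C_3K}{\xi(n_j,\delta/j)}},\qquad j=j(m):=\max\{m-1,1\}.\tag{7}$$

KHA fix a particular constant $C_3>0$, but any value works here. They also write $\gamma_1=1$. This gives the same algorithm, because $\hat f_1\equiv0$ makes $p_1$ uniform for every $\gamma_1$.

The last $\lceil\epsilon n_m\rceil$ rounds of epoch $m$ use uniform actions and produce the data $S'_m$. The earlier rounds use (3) and produce $S_m$. With $\delta_m=\delta/(12m^2)$, the model $\hat f_{m+1}$ minimizes $L_{S_m}$ over

$$\mathcal F'_m=\Big\{f\in\mathcal F:\ L_{S'_m}(f)\le\inf_{\mathcal F}L_{S'_m}+\tfrac32C\,\xi(|S'_m|,\delta_m)\Big\}.\tag{8}$$

## B Proofs

### B.1 Overview of the proof

- Lemma 1 bounds regret by the excess error $U$. It also bounds the excess error of the next model in two ways.
- Lemma 2 controls the mean squared errors that appear in those two bounds.
- Appendix B.4 takes the better bound in each epoch and sums over epochs.

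### B.2 Properties of the excess error

The first lemma involves no data and no assumption on the models. Note that $u_f\ge0$, as we see by taking an optimal action in (5).

**Lemma 1** (Excess error controls regret and contracts). *Let $f$ and $g$ be models, and let $p$ be the kernel (3) built from $f$ and a parameter $\gamma>0$. Then*

$$\begin{aligned}
\text{(a)}\quad&\mathrm{Reg}(p)\le2U(f)+\frac{2K}\gamma,\\
\text{(b)}\quad&U(g)\le\frac14U(f)+\frac K{4\gamma}+4\gamma\,\mathcal E_p(g),\\
\text{(c)}\quad&U(g)\le2\sqrt{K\,\mathcal E_{\mathrm{Unif}}(g)}.
\end{aligned}$$

*Proof.* Fix a context and drop it from the notation. By (5), every action satisfies

$$|f(a)-f^*(a)|\le\tfrac12u_f+\tfrac12\Delta(a).$$

Hence $f(a)\le\max f^*+u_f/2$ for every $a$, and $f(a)\ge\max f^*-u_f/2$ when $a$ is optimal. So $|\max f-\max f^*|\le u_f/2$, and the triangle inequality gives

$$|\Delta_f(a)-\Delta(a)|\le u_f+\tfrac12\Delta(a).\tag{9}$$

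(a) By (9), $\Delta(a)\le2u_f+2\Delta_f(a)$. By (3), $p(a)\Delta_f(a)\le1/\gamma$. Therefore $\sum_ap(a)\Delta(a)\le2u_f+2K/\gamma$. Now average over contexts.

(b) Every action satisfies $1/p(a)\le K+\gamma\Delta_f(a)$. For $\hat a$ this holds because each other action has probability at most $1/K$. By AM–GM and then (9),

$$\begin{aligned}
2|g(a)-f^*(a)|&\le\frac1{4\gamma p(a)}+4\gamma\,p(a)\big(g(a)-f^*(a)\big)^2\\
&\le\frac K{4\gamma}+\frac14u_f+\frac38\Delta(a)+4\gamma\sum_{a'}p(a')\big(g(a')-f^*(a')\big)^2.
\end{aligned}$$

Subtract $\Delta(a)$, maximize over $a$, and average over contexts.

(c) Since $\Delta\ge0$, we have $u_g\le2\big(\sum_a(g(a)-f^*(a))^2\big)^{1/2}$. Average over contexts and apply Jensen's inequality. ∎

### B.3 Guarantees for the constrained regression

The second lemma says that the fitted model is accurate under both kernels used in its epoch.

**Lemma 2** (Active and passive errors). *Let $\mathcal F$ be convex and satisfy Assumption 1, and let $\epsilon,\delta\le1/2$. With probability at least $1-\delta/2$, for all $m\ge1$,*

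$$\mathcal E_{p_m}(\hat f_{m+1})\le Kb+\mathcal O\Big(\frac K{\gamma_m^2}\Big),\qquad
\mathcal E_{\mathrm{Unif}}(\hat f_{m+1})\le b+\mathcal O\Big(\frac K{\epsilon^\rho\gamma_m^2}\Big).$$

*Proof.* Condition on the history before epoch $m$. Then $S_m$ and $S'_m$ are independent samples under $p_m$ and $\mathrm{Unif}$. Put $\eta=C\xi(|S_m|,\delta_m)$ and $\eta'=C\xi(|S'_m|,\delta_m)$. We apply Assumption 1 three times, each with failure probability $\delta_m$.

First, (A1) for $\mathcal F$ and $S'_m$ at level $\eta'$ gives $\hat f^*\in\mathcal F'_m$.

Second, since $\hat f_{m+1}\in\mathcal F'_m$, (A2) for $\mathcal F$ and $S'_m$ at level $\frac32\eta'$ gives

$$\mathcal E_{\mathrm{Unif}}(\hat f_{m+1})\le b+3\eta'.\tag{10}$$

Third, condition also on $S'_m$. This fixes $\mathcal F'_m$, which is convex because $\mathcal F$ and $L_{S'_m}$ are, and it leaves the law of $S_m$ unchanged. So (A2) for $\mathcal F'_m$ and $S_m$ at level $\eta$, followed by $\hat f^*\in\mathcal F'_m$ and (6), gives

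$$\mathcal E_{p_m}(\hat f_{m+1})\le\inf_{\mathcal F'_m}\mathcal E_{p_m}+2\eta\le Kb+2\eta.\tag{11}$$

The total failure probability is at most $\sum_m3\delta_m<\delta/2$.

It remains to express $\eta$ and $\eta'$ through $\gamma_m$. Both samples have size at most $n_m$, with $|S_m|\ge n_m/2-1\ge n_m/4$ and $|S'_m|\ge\epsilon n_m$. Hence $\eta\lesssim\xi(n_m,\delta_m)$ and $\eta'\lesssim\epsilon^{-\rho}\xi(n_m,\delta_m)$. For $j$ as in (7), we have $n_j\le n_m\le n_j^2$. Since $j/\delta\ge2$, we also have $1/\delta_m\le48(j/\delta)^2\le(j/\delta)^8$. Thus

$$\xi(n_m,\delta_m)\le2^{\rho'+3}\,\xi(n_j,\delta/j)\lesssim K/\gamma_m^2.\qquad∎$$

### B.4 Proof of Theorem 1

Since $R_T\le T$, we may assume $\epsilon\le1/2$ and $T>\tau_2$. Suppose for now that $\delta\le1/2$, as KHA's proof does; larger $\delta$ is handled at the end. Work on the event of Lemma 2, and write

$$U_m=U(\hat f_m),\qquad\beta=K\sqrt{b/\sqrt{\epsilon^\rho}}.$$

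**The recursion.** Substituting Lemma 2 into parts (b) and (c) of Lemma 1 gives

$$U_{m+1}\le\tfrac14U_m+\mathcal O\Big(\frac K{\gamma_m}+\gamma_mKb\Big),\tag{12}$$

$$U_{m+1}\le\mathcal O\Big(\sqrt{Kb}+\frac K{\gamma_m\epsilon^{\rho/2}}\Big).\tag{13}$$

The terms $\gamma_mKb$ and $K/(\gamma_m\epsilon^{\rho/2})$ have product $\beta^2$, so one of them is at most $\beta$. Also $\sqrt{Kb}\le\beta$ and $U_m\ge0$. In either case,

$$U_{m+1}\le\tfrac14U_m+\mathcal O\Big(\frac K{\gamma_m}+\beta\Big).\tag{14}$$

**Summing over epochs.** Let $M$ be the epoch containing round $T$. Then $M\le\log_2T\le\ln^2T$, $n_M\le T$, and $\sum_{m\le M}n_m\le2T$. By (7), $K/\gamma_m\lesssim\sqrt{K\Lambda/n_m^\rho}$ for $m\le M$. Summing a geometric series gives

$$\sum_{m\le M}n_m\frac K{\gamma_m}\lesssim\sqrt{K\Lambda}\sum_{m\le M}n_m^{1-\rho/2}\lesssim\sqrt{KT^{2-\rho}\Lambda}.\tag{15}$$

Let $W=\sum_{m\le M}n_mU_m$, which is finite by (14) and $U_1\le2$. Multiply (14) by $n_{m+1}\le2n_m$ and sum over $m<M$:

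$$W\le2\tau_1+\tfrac12W+\mathcal O\big(\sqrt{KT^{2-\rho}\Lambda}+\beta T\big).$$

Move $W/2$ to the left. Lemma 1(a) and (15) then give

$$\sum_{m\le M}n_m\,\mathrm{Reg}(p_m)\lesssim\sqrt{KT^{2-\rho}\Lambda}+\beta T.\tag{16}$$

**Realized regret.** The Azuma–Hoeffding inequality says that, with probability at least $1-\delta/2$, a sum of $T$ adapted variables in $[-1,1]$ exceeds the sum of their conditional means by at most $\sqrt{2T\ln(2/\delta)}$. Apply it to (1). The conditional mean is $\mathrm{Reg}(p_m)$ in an active round of epoch $m$, and at most $1$ in a passive round. There are at most $2\epsilon T+M$ passive rounds. A union bound with Lemma 2 shows that, with probability at least $1-\delta$, both (16) and

$$R_T\le\sum_{m\le M}n_m\,\mathrm{Reg}(p_m)+2\epsilon T+M+\sqrt{2T\ln(2/\delta)}$$

hold. The last two terms are $\mathcal O(\sqrt{T\Lambda})$, so (4) follows.

**The case $\delta>1/2$.** We used $\delta\le1/2$ only to ensure $j/\delta\ge2$ in Lemma 2, and this is automatic for $m\ge3$. Bound the regret of the first two epochs by $2\tau_1$ and start the sums at $m=3$. Inequality (10) holds for every $\delta$, and with Lemma 1(c) it gives the initial term $n_3U_3\lesssim\sqrt{Kb}+\sqrt{K\,\mathbf{comp}(\mathcal F)}$. This is absorbed by the right side of (16), and the rest is unchanged. ∎

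*Proof of Corollary 1.* Repeat the summation with (13) in place of (14). This replaces $\beta$ by $\sqrt{Kb}$ and multiplies the contribution of (15) by $\epsilon^{-\rho/2}$. ∎
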